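\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tol}{\mathrm{tol}}

\title{When Small Residuals Certify a Truncated SVD:\\ Restarted Lanczos with Dynamic Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard solvers for the truncated SVD stop when $k$ computed singular triplets have small residuals. This shows that the triplets are nearly exact, but not that they are the leading ones. We prove the missing implication for the single-vector restarted Lanczos method without locking. In exact arithmetic, after any number of thick restarts, each of the $k$ leading singular vectors overlaps the computed subspace at least as much as it overlapped the starting vector. For a random start and simple leading singular values, the probability that the residual test ever accepts wrong singular values is at most a constant times the tolerance times an explicit sum of inverse relative gaps. This bound allows arbitrary adaptive real shifts below the computed values, does not grow with the number of iterations, and is attained up to a constant on a family of matrices for every $k$. A random diagonal perturbation extends the certificate to multiple singular values, at an inverse-polynomial tolerance. A version of the certificate survives adversarial errors in all operations on long vectors, provided that the small projected eigenproblems are solved exactly. In contrast, for a suitable starting vector, locking one pair whose residual is exponentially small in $k$ defeats the test.
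\end{abstract}

\section{Introduction}

The truncated singular value decomposition (SVD) of a large sparse matrix $A$ underlies principal component analysis and low-rank approximation. These applications need the $k$ \emph{largest} singular values and their vectors. A list of $k$ accurate singular triplets from which a leading one is absent is a wrong answer.

However, the usual stopping test does not appear to detect this error. Matlab's \texttt{svds} runs a restarted Lanczos process \cite{BR} until $k$ residuals are small. Feng, Yu, Xie and Tang \cite{dash} point out that non-leading triplets can pass such a test. They show a solver returning residuals near $10^{-9}$ with errors of order one on a matrix with multiple singular values, and they note that \texttt{svds} guards itself by running Lanczos again. Their algorithm dashSVD, a power iteration with dynamic shifts, stops instead when successive estimates of the singular values agree. Neither test comes with a proof that its output is the leading part of the SVD.

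For a block power iteration with suitably bounded shifts, the angle between the iterate and the dominant subspace cannot increase, so nothing wanted is lost along the way. Restarted Lanczos is also an iteration with dynamic shifts, namely the discarded Ritz values. But its starting block is a Krylov matrix, whose guaranteed overlap with the dominant subspace is exponentially small in $k$ \cite{MMM}. An argument based on that overlap would justify only exponentially small tolerances.

In this work we show that ordinary tolerances suffice. The main results are as follows.
\begin{itemize}
\item Thick restarts preserve the starting overlap (Theorem~\ref{thm:overlap}). In exact arithmetic, the $k$ leading Ritz vectors $X_k$ satisfy $\|X_k^\T v\|\ge|g^\T v|$, where $g$ is the unit starting vector and $v$ is any of the $k$ leading right singular vectors. This holds for every matrix and restart schedule. It gives a converse of the classical residual bound.
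\item For a random start and simple leading singular values, the failure probability of the residual test in exact arithmetic is at most linear in the tolerance (Theorem~\ref{thm:prob}). For example, if $\sigma_i=i^{-1/2}$, a relative tolerance $\tau\le 1/(15k(k+1))$ fails with probability at most $2.2\,k(k+1)\tau$ in every dimension. Corollaries treat the test on successive differences and, after a random perturbation, multiple singular values.
\item Errors in the matrix--vector products and the orthogonalization are amplified only polynomially in the certificate, if the projected eigenproblems are solved exactly (Theorem~\ref{thm:inexact}).
\item Explicit examples show that the probability bound is sharp, that the test of dashSVD can stop with an error close to one, and that the overlap guarantee does not extend to unrestricted locking or to block Lanczos.
\end{itemize}

All positive results concern the single-vector method without locking. They say that an accepted answer is correct, and make no claim on how soon the test is passed.

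Section~2 describes the algorithm and the stopping tests. Section~3 develops the certificates, and Section~4 examines their limits. The proof of Theorem~\ref{thm:inexact} is in the Appendix.

\subsection{Related Work}

A small residual places a Ritz value near some eigenvalue \cite{Parlett}, but Lanczos can linger near the wrong one \cite{PSS}. Missing eigenvalues can be excluded by inertia counts \cite{GLS}, which need a factorization, or by additional random probes \cite{EKN,LQ}. For the largest eigenvalue, Kuczy\'nski and Wo\'zniakowski \cite{KW} analyzed a random start. Van Dorsselaer, Hochstenbach and van der Vorst \cite{DHV} derived probabilistic bounds on extreme eigenvalues from the Lanczos and Ritz polynomials. Theirs is the closest earlier work, and we use their principle that a large polynomial value at an eigenvalue forces a small starting component. Beyond the largest Ritz value these polynomials are monotone, which makes the case $k=1$ elementary. The new difficulty lies between the Ritz values and across restarts.

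Implicit restarts, thick restarts and the Krylov--Schur method were introduced in \cite{Sorensen,CRS,WS,Stewart}. Their global convergence with exact shifts was studied by Sorensen \cite{Sorensen} and Aishima \cite{Aishima}. These results are qualitative, as noted in \cite{CKS}, and do not say whether a finite tolerance stops the iteration too early. Meyer, Musco and Musco \cite{MMM} bound the number of unrestarted Lanczos steps a priori. The use of a random diagonal perturbation to separate singular values is taken from their work.

Proposition~\ref{prop:mass} below is a relative of the Chebyshev--Markov--Stieltjes inequalities in the form due to Posse \cite{Freud}. The telescoping identity in the Appendix is an inexact version of one used for restarted approximations of matrix functions \cite{EEG}. Both are proved here directly.

\section{Preliminary}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Arithmetic is exact except in Section~\ref{sec:inexact} and the Appendix.

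\subsection{Truncated SVD and Its Stopping Tests}

Let $A\in\mathbb R^{m\times n}$ and $M=A^\T A$. The eigenvalues of $M$ are $\lambda_i=\sigma_i^2$ in descending order, with orthonormal eigenvectors $v_i$. A Ritz pair $(\theta_j,x_j)$ of $M$ gives the approximate singular triplet $\hat\sigma_j=\sqrt{\theta_j}$, $\hat v_j=x_j$, $\hat u_j=Ax_j/\hat\sigma_j$. Ritz values are also listed in descending order, so $\theta_j\le\lambda_j$. The per vector error (PVE) guarantee of \cite{MM}, written for right singular vectors, is
\begin{equation}\label{eq:pve}
\bigl|\sigma_i^2-\|Ax_i\|^2\bigr|\le\epsilon\,\sigma_{k+1}^2,\qquad i\le k .
\end{equation}
We consider the residual test
\begin{equation}\label{eq:test}
\|Mx_j-\theta_jx_j\|\le\rho(\theta_j)\quad(j\le k),\qquad \rho(z)=\rho_0+\tau z,
\end{equation}
with an absolute tolerance $\rho_0\ge0$ and a relative tolerance $\tau\ge0$. For $\rho_0=0$ it reads $\|A^\T\hat u_j-\hat\sigma_j\hat v_j\|\le\tau\hat\sigma_j$, which is the test of \texttt{svds} as described in \cite{dash}.

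The unit starting vector is $g$, and $g_i=v_i^\T g$. A \emph{random start} is a normalized standard Gaussian vector. It satisfies \cite{Dixon}
\begin{equation}\label{eq:ball}
\Pr(|g_i|\le x)\le x\sqrt n .
\end{equation}

\subsection{Restarted Lanczos as an Iteration with Dynamic Shifts}

Algorithm~\ref{alg} is the thick-restart Lanczos method. It is mathematically equivalent to implicit restarting with exact shifts, and to Lanczos bidiagonalization of $A$ restarted with Ritz vectors \cite{BR,WS}. We diagonalize the projected matrix after every step, which is only a change of basis. The last coordinate vector is denoted by $e$.

\begin{algorithm}[h]
\caption{Thick-restart Lanczos for $M=A^\T A$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, rank $k$, unit vector $g$
\ENSURE Ritz pairs $(\theta_j,x_j)$, $j\le k$
\STATE $r=g$; let $X$, $\Theta$, $b$ be empty
\FOR{$t=1,2,\dots$}
\STATE $a=r^\T Mr$, \ $w=Mr-Xb-ar$, \ $\beta=\|w\|$, \ $r^+=w/\beta$
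\STATE diagonalize $H=\begin{pmatrix}\Theta&b\\ b^\T&a\end{pmatrix}=Y\Theta^+Y^\T$, with eigenvalues in descending order
\STATE $X\leftarrow[X,r]Y$, \ $\Theta\leftarrow\Theta^+$, \ $b\leftarrow\beta Y^\T e$, \ $r\leftarrow r^+$
\STATE optionally restart: delete trailing pairs from $X,\Theta,b$, leaving at least $k$
\STATE \textbf{if} $t\ge k$ and the stopping test holds \textbf{then break}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The times and sizes of the restarts may be chosen adaptively. The columns of $[X,r]$ are orthonormal, and induction gives
\begin{equation}\label{eq:krylov}
MX=X\Theta+rb^\T .
\end{equation}
Thus $|b_j|$ is the residual norm of the $j$-th pair. We call the deleted Ritz values the \emph{shifts}, and write
\[
b_{1:k}=(b_1,\dots,b_k)^\T,\qquad d(\lambda)=\min_{j\le k}|\lambda-\theta_j| .
\]

Now run the same recurrences, with the same scalars $a$ and $\beta$, after replacing $M$ by a variable $z$ and $g$ by $1$. Then $r$ becomes a polynomial $f$ and $x_j$ becomes a polynomial $p_j$, so that $r=f(M)g$ and $x_j=p_j(M)g$. The induction behind \eqref{eq:krylov}, followed by Step~3, gives
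\begin{equation}\label{eq:poly}
(z-\theta_j)p_j(z)=b_jf(z),\qquad \beta f^+(z)=S(z)f(z),
\end{equation}
where
\begin{equation}\label{eq:S}
S(z)=z-a-\sum_j\frac{b_j^2}{z-\theta_j}=\frac{\det(zI-H)}{\det(zI-\Theta)}=\frac1{e^\T(zI-H)^{-1}e}.
\end{equation}
A superscript $+$ marks the quantities of the next step, before any deletion.

\begin{lemma}\label{lem:roots}
Suppose that the scalars $a\in\mathbb R$ and $\beta>0$ are chosen arbitrarily at each step. Then all $b_j$ are nonzero, and $\theta_j^+>\theta_j>\theta_{j+1}^+$. After $t$ steps, $f$ has degree $t$ and a positive leading coefficient. Its roots are the current values $\theta_j$ and all the shifts. For $t\ge k$, every shift is smaller than $\theta_k$.
\end{lemma}

\begin{proof}
If the $\theta_j$ are distinct and the $b_j$ are nonzero, then $S$ has one zero between consecutive poles and one beyond each extreme pole. These zeros are all the eigenvalues of $H$. Each is a pole of $1/S$, so $Y^\T e$ has no zero entry. By \eqref{eq:poly} and \eqref{eq:S}, a step replaces the roots $\theta_j$ of $f$ by the eigenvalues of $H$. A deletion leaves $f$ unchanged. Finally, a shift is below $\theta_k$ when it is deleted, and $\theta_k$ increases afterwards.
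\end{proof}

A breakdown $\beta=0$ ends the run. The Ritz pairs and the $p_j$ do not depend on the last $\beta$, so our statements about them remain valid at that step.

\section{Certifying the Truncated SVD by Residuals}

We first prove a deterministic inequality for Algorithm~\ref{alg}. We then bound the failure probability of the stopping tests, and finally allow inexact operations.

\subsection{Restarts Preserve the Starting Overlap}

Since $x_j^\T v_i=p_j(\lambda_i)g_i$, we need a lower bound on the polynomials $p_j$. We begin with their values at the Ritz values. Define the weights
\begin{equation}\label{eq:nu}
\nu_j=\frac1{p_j(\theta_j)^2}=\frac1{b_j^2f'(\theta_j)^2},\qquad j\le\min(t,k).
\end{equation}
They are finite by Lemma~\ref{lem:roots}. Before the first restart they are Gauss quadrature weights, so their sum is at most one. The next lemma will show that this bound survives all restarts.

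\begin{lemma}\label{lem:sign}
Let $Q$ be a polynomial with real roots and a positive leading coefficient, whose $s$ largest roots $z_1>\dots>z_s$ are simple. Then $(-1)^{s-1}\sum_{i\le s}1/Q'(z_i)\ge0$. The sum is zero if $s=\deg Q\ge2$.
\end{lemma}

\begin{proof}
Write $Q(z)=P(z)\prod_{i\le s}(z-z_i)$. The sum is the divided difference of $1/P$ at $z_1,\dots,z_s$. It therefore equals $(1/P)^{(s-1)}(\zeta)/(s-1)!$ for some $\zeta\in[z_s,z_1]$. The function $1/P$ is a positive constant times a product of factors $1/(z-\xi)$ with $\xi<z_s$. By the Leibniz rule, its derivatives alternate in sign on $[z_s,\infty)$. If $s=\deg Q$, it is constant.
\end{proof}

\begin{proposition}\label{prop:mass}
Under the assumptions of Lemma~\ref{lem:roots}, $\nu_1+\dots+\nu_k$ equals one at step $k$ and never increases afterwards.
\end{proposition}

\begin{proof}
A deletion does not change $\nu_1,\dots,\nu_k$. For a Lanczos step consider
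\[
Q=\beta ff^+=f^2S=(f^+)^2\,\frac{\beta^2}{S},\qquad\text{where}\quad
\frac{\beta^2}{S(z)}=\sum_j\frac{(b_j^+)^2}{z-\theta_j^+}.
\]
The second and third expressions for $Q$ give, respectively,
\[
1/Q'(\theta_j)=-\nu_j,\qquad 1/Q'(\theta_j^+)=\nu_j^+ .
\]
At $t=1$ we have $p_1=\pm1$ and $\nu_1=1$. For $1\le t<k$ there are no shifts. Lemma~\ref{lem:sign}, applied to all $2t+1$ roots of $Q$, shows that the next step preserves the total weight.

For $t\ge k$, Lemma~\ref{lem:roots} shows that the $2k$ largest roots of $Q$ are simple and equal to
\[
\theta_1^+>\theta_1>\dots>\theta_k^+>\theta_k .
\]
Lemma~\ref{lem:sign} with $s=2k$ gives $\sum_{j\le k}(\nu_j^+-\nu_j)\le0$.
\end{proof}

Convexity carries this information to the points between the Ritz values.

\begin{proposition}\label{prop:kernel}
Under the assumptions of Lemma~\ref{lem:roots}, at every step $t\ge k$,
\[
\sum_{j\le k}|p_j(z)|^2\ge1\qquad\text{for all }z\in\mathbb C\text{ with }\operatorname{Re}z\ge\theta_k .
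\]
\end{proposition}

\begin{proof}
The roots of $p_j$ are real, so $|p_j(z)|\ge|p_j(\operatorname{Re}z)|$ and we may take $z$ real. If $z\ge\theta_1$, then $|p_1(z)|\ge|p_1(\theta_1)|=\nu_1^{-1/2}\ge1$.

Otherwise $z=s\theta_j+(1-s)\theta_{j+1}$ with $j<k$ and $0\le s\le1$. The polynomial $q(z)=f(z)/((z-\theta_j)(z-\theta_{j+1}))$ has real roots, none of them in $[\theta_{j+1},\theta_j]$. Hence $\ln|q|$ is concave on this interval and $1/|q|$ is convex. By \eqref{eq:poly} and \eqref{eq:nu},
\[
\sqrt{\nu_j}\,|p_j(z)|+\sqrt{\nu_{j+1}}\,|p_{j+1}(z)|
=|q(z)|\left(\frac{s}{|q(\theta_j)|}+\frac{1-s}{|q(\theta_{j+1})|}\right)\ge1 .
\]
The Cauchy--Schwarz inequality and Proposition~\ref{prop:mass} finish the proof.
\end{proof}

\begin{theorem}\label{thm:overlap}
For every matrix, unit starting vector and restart schedule, the following holds at every step $t\ge k$ of Algorithm~\ref{alg}. Each unit eigenvector $v$ of $M$ with eigenvalue $\lambda\ge\theta_k$ satisfies
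\begin{equation}\label{eq:overlap}
\sum_{j\le k}(x_j^\T v)^2\ge(g^\T v)^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:converse}
\sum_{i:\ \lambda_i\ge\theta_k}g_i^2\,d(\lambda_i)^2\le\|b_{1:k}\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:overlap} follows from $x_j^\T v=p_j(\lambda)\,g^\T v$ and Proposition~\ref{prop:kernel}. By \eqref{eq:krylov}, $(\lambda_i-\theta_j)x_j^\T v_i=b_j\,r^\T v_i$. Thus $g_i^2d(\lambda_i)^2\le\|b_{1:k}\|^2(r^\T v_i)^2$ whenever $\lambda_i\ge\theta_k$. Summing over $i$ gives \eqref{eq:converse}.
\end{proof}

\begin{remark}
The classical residual bound says that every computed value is near an eigenvalue. Inequality \eqref{eq:converse} says that every eigenvalue above $\theta_k$ is near a computed value, unless its starting component is tiny. The constant in \eqref{eq:overlap} cannot be improved, since equality holds at $t=k=1$. The proof uses only the symmetry of $M$.
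\end{remark}

The resulting certificate uses no knowledge of the spectrum.

\begin{corollary}\label{cor:enclose}
For a random start and $0<\delta<1$, the following holds with probability at least $1-\delta$, simultaneously at all steps $t\ge k$. With $d_*=k\sqrt n\,\|b_{1:k}\|/\delta$, we have $d(\lambda_i)\le d_*$ for all $i\le k$. If also $\lambda_i-\lambda_{i+1}>2d_*$ for all $i<k$, then $0\le\lambda_i-\theta_i\le d_*$ for all $i\le k$.
\end{corollary}

\begin{proof}
By \eqref{eq:ball}, $\min_{i\le k}|g_i|\ge\delta/(k\sqrt n)$ with probability at least $1-\delta$. Since $\lambda_i\ge\theta_k$ for $i\le k$, the first claim follows from \eqref{eq:converse}. Under the gap condition, $\lambda_1,\dots,\lambda_i$ are within $d_*$ of $i$ different Ritz values. Hence $\theta_i\ge\lambda_i-d_*$.
\end{proof}

\subsection{Failure Probability of the Residual Test}

The factor $\sqrt n$ in Corollary~\ref{cor:enclose} comes from comparing $g_i$ with the whole starting vector. Once the Ritz pairs pass the test, it is enough to compare $g_i$ with the components near two of them. This argument also allows more general shifts.

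Call $(\theta_j,x_j)_{j\le k}$ a \emph{shifted Lanczos output} if these are the $k$ leading Ritz pairs of $M$ on a space
\[
\operatorname{span}\{\pi(M)g,\ M\pi(M)g,\ \dots,\ M^{l-1}\pi(M)g\}
\]
of dimension $l\ge k$, where the polynomial $\pi$ has only real roots and none exceeds $\theta_k$. Both $\pi$ and $l$ may depend on $g$ in any way. The Ritz values of such a space are distinct, and \cite[Ch.~12]{Parlett}
\begin{equation}\label{eq:ritzpoly}
x_j=p_j(M)g,\qquad p_j(z)=c_j\,\pi(z)\prod_{i\le l,\ i\ne j}(z-\theta_i),\qquad c_j\ne0 .
\end{equation}
By Lemma~\ref{lem:roots} and \eqref{eq:poly}, Algorithm~\ref{alg} produces such outputs. So do restarts with Leja or Chebyshev shifts that do not exceed $\theta_k$.

We need a form of log-concavity that tolerates roots slightly inside the interval.

\begin{lemma}\label{lem:concave}
Let $y<\lambda<y'$ and $\lambda=(1-s)y+sy'$. Suppose that every root $\xi$ of the polynomial $q$ is real, and satisfies either $\lambda-\xi\ge4(\xi-y)$ or $\xi-\lambda\ge4(y'-\xi)$. Then $|q(\lambda)|\ge|q(y)|^{1-s}|q(y')|^{s}$.
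\end{lemma}

\begin{proof}
It suffices to treat $q(z)=z-\xi$. If $\xi\notin(y,y')$, the claim is the inequality of arithmetic and geometric means. By symmetry, the remaining case is $y<\xi<\lambda$ with $\lambda-\xi\ge4(\xi-y)$. Since $5/4<\ln4$,
\[
s\ln\frac{y'-\xi}{\lambda-\xi}\le s\,\frac{y'-\lambda}{\lambda-\xi}
=(1-s)\frac{\lambda-y}{\lambda-\xi}\le\frac54(1-s)\le(1-s)\ln\frac{\lambda-\xi}{\xi-y}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:skip}
Suppose that a shifted Lanczos output passes the test \eqref{eq:test} with $\tau\le1/20$. Let $v$ be a unit eigenvector whose eigenvalue $\lambda\ge\theta_k$ is \emph{skipped}, meaning that $|\lambda-\theta_j|>8\rho(\theta_j)$ for all $j\le k$. Then
\begin{equation}\label{eq:skip}
|g^\T v|\le3Z,\qquad Z^2=\sum_{i:\ \lambda_i\ne\lambda}\frac{\rho(\lambda_i)^2g_i^2}{(\lambda-\lambda_i)^2}.
\end{equation}
\end{proposition}

\begin{proof}
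For $j\le k$ let $W_j=\{i:|\lambda_i-\theta_j|\le2\rho(\theta_j)\}$, and let $Z_j^2$ be the part of $Z^2$ with $i\in W_j$. The test implies $\sum_{i\in W_j}(x_j^\T v_i)^2\ge3/4$. Hence some eigenvalue $y_j$ with index in $W_j$ satisfies
\[
p_j(y_j)^2\sum_{i\in W_j}g_i^2\ge\frac34 .
\]
The test also gives $|p_j(\lambda)\,g^\T v|=|x_j^\T v|\le\rho(\theta_j)/|\lambda-\theta_j|$. For $i\in W_j$ we have $\rho(\lambda_i)\ge\frac9{10}\rho(\theta_j)$ and $0<|\lambda-\lambda_i|\le\frac54|\lambda-\theta_j|$. Combining these inequalities,
\begin{equation}\label{eq:anchor}
|g^\T v|\,\left|\frac{p_j(\lambda)}{p_j(y_j)}\right|\le\frac2{\sqrt3}\cdot\frac{10}9\cdot\frac54\,Z_j\le1.61\,Z_j .
\end{equation}

If $\lambda>\theta_1$, every root $\xi$ of $p_1$ is at most $\theta_1$, so $|y_1-\xi|\le\lambda-\xi$. Then $|p_1(\lambda)|\ge|p_1(y_1)|$, and \eqref{eq:anchor} proves the claim.

Otherwise $\theta_{j+1}<\lambda<\theta_j$ for some $j<k$. Put $y=y_{j+1}$, $y'=y_j$ and $s=(\lambda-y)/(y'-y)$. Since $\lambda$ is skipped,
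\begin{equation}\label{eq:quarter}
|y-\theta_{j+1}|\le\tfrac14(\lambda-\theta_{j+1}),\qquad |y'-\theta_j|\le\tfrac14(\theta_j-\lambda).
\end{equation}
By \eqref{eq:ritzpoly}, $p_j=c_j(z-\theta_{j+1})q$ and $p_{j+1}=c_{j+1}(z-\theta_j)q$, where $q$ has real roots and none lies in $(\theta_{j+1},\theta_j)$. By \eqref{eq:quarter}, Lemma~\ref{lem:concave} applies to $q$. Next,
\[
\frac{\lambda-\theta_{j+1}}{y'-\theta_{j+1}}\ge\frac45s,\qquad
\frac{\theta_j-\lambda}{\theta_j-y}\ge\frac45(1-s).
\]
Indeed, the first fraction is at least $s$ if $\theta_{j+1}\le y$. If $\theta_{j+1}>y$, its numerator is at least $\frac45(\lambda-y)$ and its denominator is at most $y'-y$. The second inequality is symmetric. Therefore
\[
\left|\frac{p_j(\lambda)}{p_j(y')}\right|+\left|\frac{p_{j+1}(\lambda)}{p_{j+1}(y)}\right|
\ge\frac45|q(\lambda)|\left(\frac s{|q(y')|}+\frac{1-s}{|q(y)|}\right)
\ge\frac45\,\frac{|q(\lambda)|}{|q(y')|^s|q(y)|^{1-s}}\ge\frac45 .
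\]
The sets $W_j$ and $W_{j+1}$ are disjoint, so $Z_j+Z_{j+1}\le\sqrt2Z$. Adding \eqref{eq:anchor} for $j$ and $j+1$ gives $|g^\T v|\le\frac54\cdot1.61\sqrt2\,Z\le3Z$.
\end{proof}

Condition \eqref{eq:skip} mentions neither the shifts nor the Ritz values. One event on the starting vector therefore covers all iterations and all strategies.

\begin{theorem}\label{thm:prob}
Suppose that $\lambda_1,\dots,\lambda_k$ are simple eigenvalues of $M$, that $\tau\le1/20$, and that
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{i=1}^k\Biggl(\sum_{j\le n,\ j\ne i}\frac{\rho(\lambda_j)^2}{(\lambda_i-\lambda_j)^2}\Biggr)^{1/2}<\frac1{16}.
\end{equation}
For a random start, with probability at least $1-2.4\,\Gamma$, every shifted Lanczos output that passes the test \eqref{eq:test} satisfies
\begin{equation}\label{eq:correct}
0\le\sigma_i^2-\|Ax_i\|^2\le8\rho(\theta_i),\qquad i\le k .
\end{equation}
\end{theorem}

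\begin{proof}
Inequality \eqref{eq:skip} is homogeneous in $g$, so we may take the $g_i$ to be independent standard Gaussians. For $\lambda=\lambda_i$ with $i\le k$, the variable $Z$ is independent of $g_i$. Thus
\[
\Pr(|g_i|\le3Z)\le3\sqrt{2/\pi}\;\mathbb EZ\le2.4\,(\mathbb EZ^2)^{1/2}.
\]
Summing over $i\le k$, we see that with probability at least $1-2.4\,\Gamma$ no accepted output skips any of $\lambda_1,\dots,\lambda_k$.

Suppose that \eqref{eq:correct} fails on this event, and let $i$ be the first index with $\lambda_i-\theta_i>8\rho(\theta_i)$. Then $\lambda_i-\theta_j>8\rho(\theta_j)$ for $i\le j\le k$. So $|\lambda_i-\theta_j|\le8\rho(\theta_j)$ for some $j<i$. By the choice of $i$, this gives $\lambda_j-\lambda_i\le16\rho(\theta_j)\le16\rho(\lambda_j)$, which contradicts \eqref{eq:Gamma}.
\end{proof}

\begin{remark}
For the relative test, $\Gamma=\tau\sum_{i\le k}\bigl(\sum_{j\ne i}\sigma_j^4/(\sigma_i^2-\sigma_j^2)^2\bigr)^{1/2}$, and small singular values contribute little. The matrix Dense2 in \cite{dash} has $\sigma_j=j^{-1/2}$. For this spectrum and every $n$,
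\[
\Gamma=\tau\sum_{i\le k}i\Bigl(\sum_{j\ne i}(j-i)^{-2}\Bigr)^{1/2}\le\frac{\pi}{2\sqrt3}\,k(k+1)\,\tau .
\]
With $k=100$ and $\tau=10^{-10}$, the failure probability is below $2.3\times10^{-6}$.
\end{remark}

\subsection{Successive Differences and Multiple Singular Values}

A test on successive differences, of the kind used in dashSVD, can also be applied to Algorithm~\ref{alg}. It implies a residual test.

\begin{lemma}\label{lem:increment}
At every step $t\ge k$ of Algorithm~\ref{alg}, $\sum_{j\le k}b_j^2/\theta_j\le\sum_{j\le k}(\theta_j^+-\theta_j)$.
\end{lemma}

\begin{proof}
Let $H'$ be the principal submatrix of $H$ on its first $k$ indices and its last index. Its smallest eigenvalue $\xi$ lies in $[0,\theta_k)$ and satisfies
\[
a-\xi=\sum_{j\le k}\frac{b_j^2}{\theta_j-\xi}\ge\sum_{j\le k}\frac{b_j^2}{\theta_j}.
\]
The other $k$ eigenvalues sum to $\sum_{j\le k}\theta_j+a-\xi$. By interlacing, this is at most $\sum_{j\le k}\theta_j^+$.
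\end{proof}

\begin{corollary}\label{cor:stagnate}
Let $\theta_j$ and $\theta_j'$ be the Ritz values at a step $t\ge k$ and at any later step. If $\theta_j'-\theta_j\le\tol\cdot\theta_k'$ for all $j\le k$, with $\tol\le1/2$, then step $t$ passes \eqref{eq:test} with $\rho_0=0$ and $\tau=\sqrt{2k\,\tol}$. Hence Theorem~\ref{thm:prob} bounds the failure probability of this test whenever its assumptions hold for that $\tau$.
\end{corollary}

\begin{proof}
We have $\theta_k'\le2\theta_k$, so Lemma~\ref{lem:increment} gives $b_j^2\le2k\,\tol\,\theta_k\theta_j\le2k\,\tol\,\theta_j^2$.
\end{proof}

In exact arithmetic a single starting vector reveals only one copy of a multiple singular value. A small random perturbation splits the copies. Because Corollary~\ref{cor:enclose} needs a tolerance only linear in the resulting gaps, we obtain a certificate for every matrix.

\begin{corollary}\label{cor:multiple}
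Let $A$ be arbitrary, $\Delta>0$ and $0<\delta<1$. Let $D$ be diagonal with independent entries uniform on $[0,\Delta]$. Run Algorithm~\ref{alg} on $M+D$ from an independent random start. With probability at least $1-\delta$, every step $t\ge k$ with
\[
\|b_{1:k}\|\le\frac{\delta^2\Delta}{320\,k^2n^{5/2}}
\]
satisfies $\bigl|\sigma_i^2-\|Ax_i\|^2\bigr|\le2\Delta$ for all $i\le k$. In particular, \eqref{eq:pve} holds if $\Delta\le\epsilon\sigma_{k+1}^2/2$.
\end{corollary}

\begin{proof}
Minami's estimate \cite{Minami,CGK} states that an interval $I$ contains two or more eigenvalues of $M+D$ with probability at most $\frac12(\pi n|I|/\Delta)^2$. The $i$-th eigenvalue $\tilde\lambda_i$ of $M+D$ lies in $[\lambda_i,\lambda_i+\Delta]$.

Put $h=\delta\Delta/(160kn^2)$. If $\tilde\lambda_i-\tilde\lambda_{i+1}\le2h$, then both eigenvalues lie in one of at most $\Delta/h$ fixed intervals of length $4h$. So this happens for some $i<k$ with probability at most $8\pi^2kn^2h/\Delta<\delta/2$. Otherwise Corollary~\ref{cor:enclose}, with $\delta/2$ in place of $\delta$, has $d_*\le h$ and gives $\tilde\lambda_i-h\le\theta_i\le\tilde\lambda_i$. Finally, $\theta_i-\Delta\le\|Ax_i\|^2\le\theta_i$.
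\end{proof}

\subsection{Inexact Products and Orthogonalization}\label{sec:inexact}

Propositions~\ref{prop:mass} and~\ref{prop:kernel} hold for arbitrary scalars $a$ and $\beta>0$, whether or not they come from $M$. We may therefore replace Step~3 of Algorithm~\ref{alg} by an arbitrary choice of $a_t\in\mathbb R$, $\beta_t>0$ and $r_t\in\mathbb R^n$, and keep Steps~4--6 exact. Here a subscript $t$ denotes the state after step $t$, and $r_0=g$. The errors are
\begin{equation}\label{eq:defect}
\varepsilon_t=Mr_{t-1}-X_{t-1}b_{t-1}-a_tr_{t-1}-\beta_tr_t .
\end{equation}
No orthogonality is assumed. If the stored copy $\hat X$ of $X$ is itself inexact, then $(\hat X-X)b$ is one more contribution to $\varepsilon_t$. Without restarts, \eqref{eq:defect} is Paige's relation for the Lanczos process in floating-point arithmetic \cite{Paige}.

\begin{theorem}\label{thm:inexact}
Consider this process after $N\ge k$ steps. Let $E=[\varepsilon_1,\dots,\varepsilon_N]$ and $B=\sum_{t<N}\beta_t$. If $v$ is a unit eigenvector of $M$ with eigenvalue $\lambda\ge\theta_k$ and $d=d(\lambda)>0$, then
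\begin{equation}\label{eq:inexact}
|g^\T v|\le\frac{\|b_{1:k}\|\,\|r_N\|}{d}+\frac{4(d+B)\,\|E\|}{d^2}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:inexact}
Fix $h,\rho_0,\eta,B_0>0$, and suppose that $\lambda_i-\lambda_{i+1}>2h$ for all $i<k$. Use a random start, and let the errors depend on it in any way. With probability at least
\[
1-k\sqrt n\left(\frac{2\rho_0}h+\frac{4(h+B_0)\eta}{h^2}\right),
\]
every step $N\ge k$ with $\|b_{1:k}\|\le\rho_0$, $\|r_N\|\le2$, $\|E\|\le\eta$ and $B\le B_0$ satisfies $\theta_i\ge\lambda_i-h$ for all $i\le k$.
\end{corollary}

\begin{proof}
By \eqref{eq:ball} and \eqref{eq:inexact}, with the stated probability $d(\lambda_i)\le h$ whenever $i\le k$ and $\lambda_i\ge\theta_k$. For such $i$, conclude as in Corollary~\ref{cor:enclose}. If $\lambda_i<\theta_k$, the claim is immediate.
\end{proof}

\begin{remark}
When $\beta_t=O(\|M\|)$, it suffices that $\rho_0/h$ and $\eta/h$ be inverse-polynomial in $n$, $N$, $\|M\|/h$ and the reciprocal of the failure probability. The conclusion is one-sided: no leading eigenvalue is missed. Excluding duplicate Ritz values requires a nearly orthonormal basis, as usual.
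\end{remark}

\section{Performance Analysis}

We examine the limits of these certificates on examples that can be solved by hand. No numerical experiments are used.

\subsection{Sharpness of the Probability Bound}

\begin{proposition}\label{prop:sharp}
Let $1\le k<n$, $\rho_0=0$ and $0<10\tau\le\Delta\le1$. Let $\lambda_i=2^{k-i}L$ for $i<k$, $\lambda_k=1+\Delta$, and $\lambda_i=1$ for $i>k$. For all sufficiently large $L$,
\[
\Gamma\le\tau\bigl(2k^{3/2}+\sqrt{n-k}/\Delta\bigr),
\]
while step $k$ of Algorithm~\ref{alg} from a random start passes \eqref{eq:test} and violates \eqref{eq:correct} with probability at least $c\min(1,\tau\sqrt{n-k}/\Delta)$. Here $c>0$ is an absolute constant.
\end{proposition}

\begin{proof}
As $L\to\infty$, the $i$-th term of $\Gamma/\tau$ has a limit below $2\sqrt i$ for $i<k$, and the last term tends to $(k-1+(n-k)/\Delta^2)^{1/2}$. This proves the first claim.

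Fix $g$ with nonzero components. For $j<k$, let $\ell_j$ be the Lagrange polynomial of $\lambda_j$ for the nodes $0,\lambda_1,\dots,\lambda_{k-1}$. The Krylov space contains $\ell_j(M)g/g_j=v_j+O(1/L)$, where the error is orthogonal to $v_1,\dots,v_{k-1}$. The minimax principle gives $\theta_j\ge\lambda_j(1-O(L^{-2}))$ for $j<k$.

Now use \eqref{eq:ritzpoly} with $\pi=1$. For $j<k$ we get $x_j\to\pm v_j$, so these relative residuals tend to zero. The vector $x_k$ is parallel to $\prod_{j<k}(I-M/\theta_j)g$. Its first $k-1$ components are $O(L^{-2})$, and the others tend to a multiple of those of $g$. Put $\tan\varphi=|g_k|/(\sum_{i>k}g_i^2)^{1/2}$. Then
\[
\theta_k\to1+\Delta\sin^2\varphi,\qquad |b_k|\to\Delta\sin\varphi\cos\varphi .
\]
If $\tan\varphi<\tau/\Delta$, the test is passed for large $L$, and $\lambda_k-\theta_k>9\tau>8\tau\theta_k$. This event has probability at least an absolute constant times $\min(1,\tau\sqrt{n-k}/\Delta)$. Fatou's lemma completes the proof.
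\end{proof}

So Theorem~\ref{thm:prob} is sharp up to a constant on this family when $\sqrt{n-k}/\Delta\ge k^{3/2}$. The example also shows that the factor $\sqrt n$ in Corollary~\ref{cor:enclose} is needed when the spectrum is unknown.

\subsection{The Accuracy Control of dashSVD}

The dashSVD algorithm \cite[Alg.~5]{dash} starts from an orthonormal basis $Q$ of $A^\T\Omega$, where $\Omega$ is Gaussian with $l>k$ columns, and from the shift $\alpha=0$. Each iteration computes the singular values $\hat s_i$ of $(M-\alpha I)Q$ and replaces $Q$ by a basis of its range. It stops when the estimates $\hat s_i+\alpha$, $i\le k$, have changed by at most $\tol\cdot(\hat s_{k+1}+\alpha)$. Otherwise it sets $\alpha\leftarrow(\alpha+\hat s_l)/2$ if $\hat s_l>\alpha$. Its authors present this as an approximate monitor of the PVE. On a flat spectrum, $\tol$ has to shrink with the dimension.

\begin{proposition}
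Let $A=\operatorname{diag}(\sqrt2,1,\dots,1)$ have order $n>l$, and let $0<\tol<1/9$. With probability at least $1-145\,l/(n\,\tol)$, dashSVD stops within three iterations with a PVE of at least $1-9\,\tol$, for both left and right vectors.
\end{proposition}

\begin{proof}
Let $\sin\varphi$ be the norm of the projection of $v_1$ onto the range of $\Omega$. Since $\mathbb E\sin^2\varphi=l/n$, Markov's inequality gives $144\tan^2\varphi\le\tol$ with the stated probability.

The range of every iterate contains an $(l-1)$-dimensional eigenspace for the eigenvalue one, so only the first estimate can differ from one. The shifts in the first three iterations are $0,\frac12,\frac12$. The corresponding tangents for $Q$ are initially $\sqrt2\tan\varphi$, and then $2\sqrt2\tan\varphi$, $6\sqrt2\tan\varphi$ and $18\sqrt2\tan\varphi$.

With shift $\frac12$ and current angle $\psi$, we have $\hat s_1=\frac12\sqrt{1+8\sin^2\psi}\in[\frac12,\frac12+2\sin^2\psi]$. The change in the third iteration is therefore at most $144\tan^2\varphi\le\tol$, and the test is passed. The computed vectors lie in the ranges of $Q$ and $AQ$, whose tangents are at most $36\tan\varphi$. Their Rayleigh quotients are thus at most $1+9\,\tol$, while $\sigma_1^2=2$ and $\sigma_{k+1}^2=1$.
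\end{proof}

For $l=150$, $\tol=10^{-2}$ and $n$ equal to the order of the matrix uk-2005 used in \cite{dash}, this probability exceeds $0.94$.

\subsection{Locking and Block Lanczos}

\emph{Locking} a pair means setting its entry of $b$ to zero and orthogonalizing all later vectors against it. By \eqref{eq:nu}, this makes its weight infinite and breaks Proposition~\ref{prop:mass}. The next example shows that the effect is real when the locked pair lies below unconverged ones.

\begin{proposition}\label{prop:lock}
Let $k\ge4$ and $n=k+2$, with $\lambda_i=10-(i-1)/k$ for $i\le k$, $\lambda_{k+1}=6$ and $\lambda_{k+2}=0$. Restart to $k$ pairs after every step $t\ge k+1$. There is a unit vector $g$, with $g_i\ge n^{-1/2}$ for all $i\le k+1$, such that $|b_k|\le150\cdot3^{-k}$ at step $k+1$. If that pair is locked, then $\lambda_k-\theta_k>2$ from then on, although $\|b_{1:k}\|\le\sqrt{10k/N}$ at some time within $N$ further steps, for every $N\ge1$.
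\end{proposition}

\begin{proof}
Let $\omega(z)=\prod_i(z-\lambda_i)$, and write $\gamma_i=v_i^\T r$ at step $k+1$. Before the restart the search space is $r^\perp$, so $\gamma_i$ is proportional to $1/(g_i\omega'(\lambda_i))$. Take $g_1=\dots=g_{k+1}>0$, and choose $g_n>0$ so that $\gamma_n^2=1/2$. We have $|\omega'(\lambda_1)|\le40$, $|\omega'(6)|\ge6\cdot3^k$ and $|\omega'(0)|\ge6\cdot9^k$. Together with $\gamma_1^2\le1/2$, these give $g_n\le g_1$ and $|\gamma_{k+1}|\le5\cdot3^{-k}$.

The Ritz values are the zeros of $\sum_i\gamma_i^2/(\lambda_i-z)$. Thus $\theta_{k-1}>9$ and $\theta_{k+1}<6<\theta_k<\lambda_k$, and
\[
\frac{\gamma_{k+1}^2}{\theta_k-6}=\sum_{i\le k}\frac{\gamma_i^2}{\lambda_i-\theta_k}-\frac1{2\theta_k}\ge\frac{1/2-\gamma_{k+1}^2}4-\frac1{12}\ge\frac1{30}.
\]
So $\theta_k<7$. By \eqref{eq:krylov}, $|b_k\gamma_{k+1}|\le\theta_k-6$, which gives $|b_k|\le150\cdot3^{-k}$.

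After locking, the other $k-1$ pairs follow Algorithm~\ref{alg} for the compression of $M$ to $x_k^\perp$. Each search space has codimension one there. Its complement is spanned by the previously deleted Ritz vector, which therefore becomes the next $r$ up to sign, unless breakdown gives $b=0$. The smallest Ritz value of a step is at most the Rayleigh quotient of the vector added in that step. This quotient is at most $5$ in the first step, and equals an earlier shift afterwards. By induction, all shifts are below $6$, and the locked pair is never deleted.

The other Ritz values stay in $(9,10]$, so their total increase is less than $k$. Lemma~\ref{lem:increment} shows that the sum of $\|b_{1:k}\|^2$ over the subsequent steps is at most $10k$.
\end{proof}

At each of these steps, one of $\lambda_1,\dots,\lambda_k$ is at distance at least $1/(2k)$ from all Ritz values. Taking $N$ polynomial in $k$ shows that Theorem~\ref{thm:inexact} cannot be extended to arbitrary small absolute errors in $b$.

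Theorem~\ref{thm:overlap} also has no deterministic block analogue. Let $M=\operatorname{diag}(3,2,1.9,1,0)$, and start block Lanczos from $(v_1+v_3)/\sqrt2$ and $(v_2+v_4+v_5)/\sqrt3$. After two steps the Ritz values are $3$, $1.9$ and $1\pm\sqrt{2/3}$. The two leading pairs have zero residual, and the eigenvalue $2$ is skipped.

\section{Conclusions}

For randomly started single-vector restarted Lanczos without locking, the residual test certifies that the leading singular values have been found, once the tolerance is small relative to their gaps in the sense of \eqref{eq:Gamma}. No second run and no extra product is needed. Thick restarts keep the overlap with each wanted singular vector at or above its starting value, and the resulting certificate tolerates inexact operations on long vectors. We have not settled whether locking in descending order is safe, how accurately the projected eigenproblems must be solved, or whether block Lanczos has a comparable guarantee for random starts.

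\appendix
\section{The proof of Theorem \ref{thm:inexact}}

We write $g$ as the residual of a shifted linear system plus an error term, bound the coefficients off the real axis, and apply the maximum principle. Define $f_t$ and $p_j$ from the scalars $a_t,\beta_t$ as in Section~2.2, with $f_0=1$. Lemma~\ref{lem:roots}, identities \eqref{eq:poly}--\eqref{eq:S} and Proposition~\ref{prop:kernel} remain valid. Let $H_t$ be the matrix diagonalized in step $t$.

Put $R=[r_0,\dots,r_{N-1}]$. Since Steps~4--6 are exact, $[X_{t-1},r_{t-1}]=RC_t$, where $C_t$ has $N$ rows and orthonormal columns and depends only on the scalars and the restart schedule. Its last column is the $t$-th coordinate vector. Its other columns are those of $C_{t-1}Y$ that were kept in step $t-1$. Induction with \eqref{eq:defect} gives
\begin{equation}\label{eq:global}
MRC_t=RC_tH_t+\beta_tr_te^\T+EC_t .
\end{equation}

\begin{lemma}\label{lem:identity}
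The rational vector function
\[
y(z)=\sum_{t=1}^N\frac{C_t(zI-H_t)^{-1}e}{f_{t-1}(z)}
\]
has poles only at roots of $f_N$, and satisfies
\begin{equation}\label{eq:identity}
g=\frac{r_N}{f_N(z)}+(zI-M)Ry(z)+Ey(z).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:poly} and \eqref{eq:S}, $\beta_te^\T(zI-H_t)^{-1}e=f_{t-1}(z)/f_t(z)$. So \eqref{eq:global} implies
\[
\bigl((zI-M)R+E\bigr)\frac{C_t(zI-H_t)^{-1}e}{f_{t-1}(z)}=\frac{r_{t-1}}{f_{t-1}(z)}-\frac{r_t}{f_t(z)}.
\]
Summation over $t$ proves \eqref{eq:identity}.

The same calculation applies with $E=0$ when $M$ is multiplication by a variable $x$ and $r_t$ is the polynomial $f_t(x)$. It yields
\[
\frac{f_N(z)-f_N(x)}{z-x}=\sum_{t=1}^Nf_{t-1}(x)\,f_N(z)\,y_t(z),
\]
where $y_t$ is the $t$-th entry of $y$. The left side is a polynomial in $x$ and $z$. The polynomials $f_0,\dots,f_{N-1}$ form a basis for degrees below $N$. Hence each $f_N(z)y_t(z)$ is a polynomial.
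\end{proof}

\begin{lemma}\label{lem:bound}
Let $\theta_k$ be the value at step $N$. For nonreal $z$ with $\operatorname{Re}z\ge\theta_k$,
\[
\|y(z)\|\le\frac1{|\operatorname{Im}z|}+\frac B{|\operatorname{Im}z|^2}.
\]
\end{lemma}

\begin{proof}
We claim that $\sum_j|p_j(z)|^2\ge1$ at each step $1\le t\le N$. For $t\ge k$ this is Proposition~\ref{prop:kernel}, because the $k$-th Ritz value increases with $t$. For $t<k$, the $p_j$ are an orthogonal transform of $f_0,\dots,f_{t-1}$, and $f_0=1$.

By \eqref{eq:poly}, it follows that
\[
\frac1{|f_t(z)|}\le\frac{\|b_t\|}{|\operatorname{Im}z|}\le\frac{\beta_t}{|\operatorname{Im}z|}.
\]
Since $H_t$ is symmetric, $\|C_t(zI-H_t)^{-1}e\|\le1/|\operatorname{Im}z|$. Summing the terms of $y$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
Let $0<h<d$. The disc $|z-\lambda|\le h$ lies in the half-plane $\operatorname{Re}z>\theta_k$ and contains no root of $f_N$. By Lemma~\ref{lem:identity}, $y$ is analytic there. On the boundary circle,
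\[
|(z-\lambda)^2-h^2|=2h\,|\operatorname{Im}z| .
\]
Lemma~\ref{lem:bound} and continuity show that $((z-\lambda)^2-h^2)^2y(z)$ has norm at most $4h^2(h+B)$ on this circle. The maximum principle gives $\|y(\lambda)\|\le4(h+B)/h^2$, and we let $h\uparrow d$.

Now set $z=\lambda$ in \eqref{eq:identity} and multiply by $v^\T$. The middle term vanishes, leaving
\[
v^\T g=\frac{v^\T r_N}{f_N(\lambda)}+v^\T Ey(\lambda).
\]
Proposition~\ref{prop:kernel} and \eqref{eq:poly} give $1/|f_N(\lambda)|\le\|b_{1:k}\|/d$. This proves \eqref{eq:inexact}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Aishima} K. Aishima. Global convergence of the restarted Lanczos and Jacobi--Davidson methods for symmetric eigenvalue problems. \emph{Numer. Math.} 131 (2015), 405--423.
\bibitem{BR} J. Baglama and L. Reichel. Augmented implicitly restarted Lanczos bidiagonalization methods. \emph{SIAM J. Sci. Comput.} 27 (2005), 19--42.
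\bibitem{CRS} D. Calvetti, L. Reichel, and D. C. Sorensen. An implicitly restarted Lanczos method for large symmetric eigenvalue problems. \emph{Electron. Trans. Numer. Anal.} 2 (1994), 1--21.
\bibitem{CKS} A. A. Casulli, D. Kressner, and N. Shao. Lanczos with compression for symmetric eigenvalue problems. arXiv:2602.20948, 2026.
\bibitem{CGK} J.-M. Combes, F. Germinet, and A. Klein. Generalized eigenvalue-counting estimates for the Anderson model. \emph{J. Stat. Phys.} 135 (2009), 201--216.
\bibitem{Dixon} J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. \emph{SIAM J. Numer. Anal.} 20 (1983), 812--814.
\bibitem{DHV} J. L. M. van Dorsselaer, M. E. Hochstenbach, and H. A. van der Vorst. Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method. \emph{SIAM J. Matrix Anal. Appl.} 22 (2001), 837--852.
\bibitem{EEG} M. Eiermann, O. G. Ernst, and S. G\"uttel. Deflated restarting for matrix functions. \emph{SIAM J. Matrix Anal. Appl.} 32 (2011), 621--641.
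\bibitem{EKN} E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
\bibitem{dash} X. Feng, W. Yu, Y. Xie, and J. Tang. Algorithm xxx: Faster randomized SVD with dynamic shifts. arXiv:2404.09276, 2024.
\bibitem{Freud} G. Freud. \emph{Orthogonal Polynomials}. Pergamon Press, 1971.
\bibitem{GLS} R. G. Grimes, J. G. Lewis, and H. D. Simon. A shifted block Lanczos algorithm for solving sparse symmetric generalized eigenproblems. \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 228--272.
\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 1094--1122.
\bibitem{LQ} K. Liu and B. Qu. Information limits of low-rank approximation certification. arXiv:2610.03321, 2026.
\bibitem{MMM} R. A. Meyer, C. Musco, and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. arXiv:2305.02535, 2023.
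\bibitem{Minami} N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.} 177 (1996), 709--725.
\bibitem{MM} C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In \emph{Advances in Neural Information Processing Systems}, 2015, 1396--1404.
\bibitem{Paige} C. C. Paige. Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix. \emph{J. Inst. Math. Appl.} 18 (1976), 341--349.
\bibitem{Parlett} B. N. Parlett. \emph{The Symmetric Eigenvalue Problem}. SIAM, 1998.
\bibitem{PSS} B. N. Parlett, H. Simon, and L. M. Stringer. On estimating the largest eigenvalue with the Lanczos algorithm. \emph{Math. Comp.} 38 (1982), 153--165.
\bibitem{Sorensen} D. C. Sorensen. Implicit application of polynomial filters in a $k$-step Arnoldi method. \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 357--385.
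\bibitem{Stewart} G. W. Stewart. A Krylov--Schur algorithm for large eigenproblems. \emph{SIAM J. Matrix Anal. Appl.} 23 (2001), 601--614.
\bibitem{WS} K. Wu and H. Simon. Thick-restart Lanczos method for large symmetric eigenvalue problems. \emph{SIAM J. Matrix Anal. Appl.} 22 (2000), 602--616.
\end{thebibliography}
\end{document}
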